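# A Short Proof of the 2-Approximation for Parallel-Machine Scheduling with Release Times and Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the problem $P|r_j, reject|C_{\max}+\pi(R)$, jobs with release times are either scheduled on $m$ identical machines or rejected. The cost is the makespan plus a nonnegative submodular penalty for the rejected set. Wang and Liu obtained a combinatorial 2-approximation by enumerating thresholds and running a primal-dual procedure for each one. We give a shorter proof through a simpler algorithm. The classical upper bound on the makespan of a list schedule is itself a submodular function of the accepted set, so one unconstrained submodular minimization decides which jobs to accept. Given a value oracle for the penalty, which need not be monotone, the algorithm is combinatorial and strongly polynomial. Its worst-case ratio is exactly 2 for every $m$.

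**Keywords:** scheduling with rejection; submodular function minimization; list scheduling; approximation algorithm

## 1. Introduction

When a job may be turned down at a price, a scheduler has to choose the jobs as well as schedule them. Bartal et al. [1] introduced this model for identical machines, with the makespan plus the sum of the rejection penalties as the objective. Their offline approximation algorithm compares the penalty of each job with its average load per machine, and tries every cutoff for the longest accepted job. For jobs with release times, 2-approximation algorithms were given by Zhang et al. [2] for one machine and by Zhang and Lu [3] for parallel machines.

A function $g:2^J\to\mathbb R$ is *submodular* if
$$g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)\qquad\text{for all }X,Y\subseteq J.$$
For submodular penalties, Liu and Li obtained the ratio $2-1/m$ on $m$ machines without release times, using a greedy method and list scheduling [4]. They also obtained the ratio 2 on one machine with release times, using the primal-dual method [5]. Wang and Liu [6] and Zheng et al. [7] gave primal-dual 2-approximations for the common generalization $P|r_j, reject|C_{\max}+\pi(R)$, which is our subject.

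An instance consists of $m$ identical machines, a set $J=\{J_1,\dots,J_n\}$ of jobs, and a submodular function $\pi:2^J\to\mathbb R_{\ge0}$ with $\pi(\emptyset)=0$, given by a value oracle. Job $J_j$ has processing time $p_j\ge0$ and release time $r_j\ge0$. A solution accepts a set $A\subseteq J$ and schedules it without preemption, starting no job before its release time. Its value, to be minimized, is the makespan plus $\pi(R)$, where $R=J\setminus A$. The number $m$ is part of the input, and $\pi$ need not be monotone.

The main result of [6] is that this problem has a combinatorial polynomial-time algorithm with ratio 2, and that the bound is tight for the algorithm. The proof guesses the largest accepted value of $r_j+p_j$. For each guess, it extends the jobs above that value to a superset of minimum penalty, which is justified by an exchange argument. It then assigns dual variables by repeated ratio minimization, proves that they stay feasible, and uncrosses the tight sets.

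We prove the same result with a different algorithm that needs none of these steps. The observation is that *the quantity being guessed is a submodular function of the accepted set*, so it can be placed in the objective. A single submodular minimization then replaces the $n$ submodular minimizations and up to $n^2$ ratio minimizations of [6].

The ingredients are standard. Lemma 1 below is Graham's list-scheduling argument [8] with release times (see [9]), and the same estimates appear in [6]. The submodularity of a maximum is a textbook fact. Optimizing a tractable approximation of a set function is also a familiar device (see, for example, [10]). Our contribution is the combination, which we have not seen applied to this problem. Our detailed comparison is with [6]; for [4,5,7] we rely on summaries of their methods.

Section 2 proves two lemmas, Section 3 gives the algorithm and the theorem, and Section 4 concludes.

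## 2. Terminology and Key Lemmas

For $A\subseteq J$, let
$$u(A)=\max_{J_j\in A}(r_j+p_j),\qquad p(A)=\sum_{J_j\in A}p_j,$$
with $u(\emptyset)=0$, and define
$$f(A)=u(A)+\frac{p(A)}m,\qquad F(A)=f(A)+\pi(J\setminus A).$$

A *list schedule* of $A$ starts a job whenever a machine is free and a released job of $A$ is waiting. Any waiting job may be chosen, for instance the one with the earliest release date (the ERD rule). The empty schedule has makespan 0.

**Lemma 1.** *Let $A\subseteq J$.*

*(a) Every list schedule of $A$ has makespan at most $f(A)$.*

*(b) If $A$ has a feasible schedule with makespan $C$, then $f(A)\le2C$.*

**Proof.** Both claims are trivial for $A=\emptyset$, so let $A\ne\emptyset$.

(a) Let $J_q$ be a job that finishes last, and let $s_q$ be its starting time. This job is waiting throughout $[r_q,s_q)$, so all $m$ machines are busy in that interval. Hence $m(s_q-r_q)\le p(A)$, and the makespan is
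$$s_q+p_q=(r_q+p_q)+(s_q-r_q)\le u(A)+\frac{p(A)}m.$$

(b) No job $J_j$ finishes before $r_j+p_j$, so $u(A)\le C$. The machines do at most $mC$ units of work by time $C$, so $p(A)/m\le C$. $\square$

**Lemma 2.** *The function $F$ is submodular.*

**Proof.** Let $X,Y\subseteq J$, named so that $u(X)\ge u(Y)$. Then $u(X\cup Y)=u(X)$ and $u(X\cap Y)\le u(Y)$, so $u$ is submodular. The function $p/m$ satisfies the submodular inequality with equality. The function $A\mapsto\pi(J\setminus A)$ is submodular because complementation exchanges unions and intersections. Adding the three inequalities proves the lemma. $\square$

We use one external result, which is also used in the preprocessing step of [6].

**Submodular function minimization** (Iwata, Fleischer and Fujishige [11]; Schrijver [12]). *There is a combinatorial algorithm that, given a value oracle for a real-valued submodular function on the subsets of an $n$-element set, finds a minimizing subset with a number of oracle calls and arithmetic operations polynomial in $n$.*

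## 3. Approximation Algorithm

> **Algorithm 1**
>
> 1. Find a set $A\subseteq J$ that minimizes $F(A)$.
> 2. Reject $J\setminus A$ and schedule $A$ by the ERD rule.

**Lemma 3.** *Algorithm 1 has a combinatorial, strongly polynomial implementation.*

**Proof.** By Lemma 2, Step 1 is one submodular function minimization. Each value of $F$ takes one value of $\pi$ and $O(n)$ arithmetic operations. Step 2 takes $O(n\log n)$ operations, using sorting and a priority queue of at most $n$ machines. $\square$

Let $Z$ be the value of the solution returned by Algorithm 1, and let $Z^*$ be the optimal value.

**Theorem 1.** *On every instance, $Z\le2Z^*$. This bound is tight for Algorithm 1 for every $m\ge1$.*

**Proof.** Let an optimal solution accept $A^*$ and have makespan $C^*$. By Lemma 1(a), the choice of $A$, and Lemma 1(b), in this order, and finally by $\pi\ge0$,
$$Z\;\le\;F(A)\;\le\;F(A^*)\;\le\;2C^*+\pi(J\setminus A^*)\;\le\;2Z^*.$$

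For tightness, fix $0\le\varepsilon<1$ and take the following instance with additive penalties:

| jobs | $r_j$ | $p_j$ | penalty of each job |
|---|---|---|---|
| $J_1,\dots,J_m$ | $0$ | $1$ | $(1-\varepsilon)/m$ |
| $J_{m+1}$ | $1$ | $0$ | $3$ |

All jobs can be completed by time 1, and every solution has value at least 1 because of $J_{m+1}$. Thus $Z^*=1$.

If $J_{m+1}\notin A$, then $F(A)\ge3$. If $A$ consists of $J_{m+1}$ and $t$ other jobs, then
$$F(A)=1+\frac tm+\frac{(m-t)(1-\varepsilon)}m=2-\varepsilon+\frac{t\varepsilon}m.$$
For $\varepsilon>0$ the unique minimizer is $A=\{J_{m+1}\}$, which gives $Z=2-\varepsilon$. So no ratio below 2 holds, however ties are broken. For $\varepsilon=0$ the same set is still a minimizer, and it gives $Z=2Z^*$. $\square$

The following two remarks are not needed for the proof.

**Remark 1.** Step 1 includes the choice $A=\emptyset$. Algorithm 1 of [6], as printed, can miss this choice. Take $m\ge3$ machines and one job with $r_1=0$, $p_1=1$ and penalty $1/m$. In the notation of [6], $B_1=\emptyset$ and $\Delta_1=\Delta_2=1/m$. The job is therefore accepted at cost 1, whereas $Z^*=1/m$. Rejecting all jobs must be added there as a separate candidate. Here it needs no special treatment.

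**Remark 2.** Some form of submodular minimization is unavoidable, even on instances with trivial scheduling. Let $g\ge0$ be submodular on a nonempty set $V$, and let $K=\max_{v\in V}g(\{v\})$. Regard the elements of $V$ as jobs of length 0, add a job $J_0$ of length 1, and release all jobs at time 0. For $S\subseteq V$, put
$$\pi(S)=K|S|,\qquad \pi(S\cup\{J_0\})=g(S).$$
Every marginal value of $g$ is at most $K$, so $\pi$ is submodular. A solution has value 0 exactly when its rejected set is $S\cup\{J_0\}$ with $g(S)=0$. Hence an algorithm with any finite ratio finds a minimizer of every submodular function whose minimum value is 0.

## 4. Conclusions

The combinatorial 2-approximation for $P|r_j, reject|C_{\max}+\pi(R)$ follows from minimizing the list-scheduling bound plus the penalty. The argument uses only that this bound is submodular and easy to evaluate, that a schedule meeting it is easy to construct, and that it is within a factor 2 of the optimal makespan. It therefore applies to any other scheduling cost with such a bound.

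The tightness in Theorem 1, like that in [6], concerns the algorithm. Whether another polynomial-time algorithm achieves a ratio below 2 for all nonnegative submodular penalties is not addressed here.
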